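# THE MAXIMAL LOCAL TIME OF A REVERSIBLE MARKOV CHAIN IN CONTINUOUS TIME

Claude

*Autonomous unpublished manuscript*

For a transient reversible Markov chain in continuous time with bounded Green function, the largest local time is shown to be, to first order, half the squared expected maximum of an independent Gaussian free field over the visited states, whenever this quantity is large compared with the Green function. The bound holds at all times simultaneously, with constants independent of the chain. It gives the largest ratio of occupation measure to stationary probability for a finite irreducible reversible chain at any fixed time, up to a small relative error and an error governed by the maximal commute time. It also gives the Erdős–Taylor law, in probability, for every irreducible symmetric random walk on $\mathbb Z^2$, with no moment condition.

*AMS 2020 subject classifications.* 60J27, 60J55, 60G15.

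*Key words and phrases.* Occupation measure, local time, thick points, Gaussian free field, cover time.

## 1. Introduction.

Let $(X_t)_{t\ge0}$ be a nonexplosive Markov chain on a finite or countable set $S$, with jump rates satisfying $\mu_x\pi_{xy}=\mu_y\pi_{yx}$ for a measure $\mu>0$. The chain may be killed at a rate depending on its state. Its occupation measure, local times and range are

$$L_t(A)=\frac1t\int_0^t I_A(X_s)\,ds,\qquad \ell_t(x)=\frac{tL_t(\{x\})}{\mu_x},\qquad R_t=\{X_s:s\le t\}\cap S .$$

We study $T_t=\max_x\sqrt{2\ell_t(x)}$. This variable controls the upward deviations of all sets at once, since

$$\max_{A\neq\emptyset}\frac{L_t(A)}{\mu(A)}=\frac{T_t^2}{2t}.$$

Two problems lead to $T_t$. Suppose first that a probability $\mu$ is being estimated by a random walk on a weighted graph, or by the Metropolis algorithm. For a set $A$ chosen in advance, the discrete-time inequalities of Dinwoodie (1995), Gillman (1998) and León and Perron (2004) use the spectral gap to bound the chance that $L_t(A)$ overshoots $\mu(A)$. They do not determine how long it takes until no set is overweighted by more than a given factor. That time depends on how the errors at different states are correlated.

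The second problem is that of the most visited site. Erdős and Taylor (1960) solved it for simple random walk on $\mathbb Z^d$, $d\ge3$, and conjectured the value $(\log t)^2/\pi$ in the plane. Their conjecture was proved by Dembo, Peres, Rosen and Zeitouni (2001). One would like a law that requires no geometry of the state space. On a general network $T_t$ need not be concentrated, because the chain may or may not enter the region where large local times are possible. Such a law must therefore have a random centering.

Suppose that the chain is transient, meaning that $G(x,y)=E_x\ell_\infty(y)$ is finite. Its free field is the centered Gaussian process $\eta$ with covariance $G$, which we take independent of the chain. For finite $B\subset S$ put

$$M(B)=E\max_{x\in B}\eta(x),\qquad M(\emptyset)=0.$$

The main result, Theorem 4.1, shows that the centering is $M(R_t)$. If $G(x,x)\le\sigma^2$ for all $x$, then

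$$P_x\{|T_t-M(R_t)|>\varepsilon M(R_t)+\sigma r\ \text{ for some }t\}\le Ce^{-cr^2},$$

where $c$ and $C$ depend only on $\varepsilon$. Thus, when $M(R_t)\gg\sigma$, the set of visited states determines the largest local time. Theorem 5.1 is the corresponding statement for finite irreducible chains at a fixed time. When the maximal hitting time is negligible compared with both $t$ and the cover time $t_{\rm cov}$, it gives $\max_A L_t(A)/\mu(A)\approx(1+\sqrt{t_{\rm cov}/t})^2$. Theorem 6.1 evaluates the maximal local time of every irreducible symmetric walk on $\mathbb Z^d$, $d\ge2$.

Marcus and Rosen (1992) related boundedness and continuity of local times to those of the free field. Ding, Lee and Peres (2012) showed that $M(S)$ gives the cover and blanket times of a finite network up to constant factors, and Zhai (2018) found the sharp constant for the cover time. Earlier sharp results for the maximum use the geometry of the space. Abe (2015) treated the planar torus at times of order $t_{\rm cov}$, and Biskup (2025) surveys finer planar results. The closest work is that of Jego (2020), who obtained thick points from isomorphism theorems under two-dimensional hypotheses on the Green function, covering symmetric planar walks with finite variance. We use isomorphism theorems too, but only locally, since the largest values of the field may lie where the chain never goes. I know of no earlier formula for the maximal local time in terms of the range.

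## 2. Local times and the free field.

In Sections 2 and 3, $S$ is finite, the chain is transient, and $G(x,x)\le1$ for all $x$. We write $\ell,R,T$ for the values at $t=\infty$, and $\eta^*(B)=\max_B\eta$, with $\eta^*(\emptyset)=-\infty$. Functions vanish at the cemetery state. Probabilities include the independent Gaussian fields when these appear.

The Markov property gives

$$P_x\{y\in R\}=\frac{G(x,y)}{G(y,y)},\qquad G(x,w)\ge G(x,y)G(y,w).\tag{2.1}$$

The chain watched only while it is in a set $A$ is called its trace on $A$. The trace is reversible and has the same local times and Green function on $A$. Dividing $\mu$ by a constant multiplies $\ell$ and $G$ by that constant.

The chain killed on entering a set $U$ is also reversible, and its quantities carry the superscript $U$. Let $\theta$ be the time at which $X$ enters $U$ or dies. The Markov property of the field states that

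$$\eta=\eta^U+H,\qquad H(x)=\sum_{y\in U}P_x\{X_\theta=y\}\eta(y),\tag{2.2}$$

where $\eta^U$ is independent of $H$ and has covariance $G^U(x,y)=G(x,y)-E_xG(X_\theta,y)$.

We need three Gaussian facts; see Ledoux (2001) and Adler and Taylor (2007). Let $Z$ be the finite supremum of a separable Gaussian family, not necessarily centered, with variances at most 1.

**(G1)** We have $Ee^{\lambda(Z-EZ)}\le e^{\lambda^2/2}$ for real $\lambda$. Hence $\operatorname{Var}Z\le1$ and $P\{\pm(Z-EZ)\ge s\}\le e^{-s^2/2}$ for $s\ge0$. In particular, $P\{Z\ge a\}\ge1-e^{-1}$ implies $EZ\ge a-1$, and

$$M(B_1\cup\dots\cup B_n)\le\max_iM(B_i)+\sqrt{2\log n}.\tag{2.3}$$

**(G2)** If $P\{Z\ge a\}\le1/2$, then $P\{Z\ge a+s\}\le e^{-s^2/2}P\{Z\ge a\}$ for $s\ge0$. This is Gaussian isoperimetry combined with the bound $\bar\Phi(q+s)\le e^{-s^2/2}\bar\Phi(q)$, $q\ge0$, for the normal tail.

**(G3)** If two Gaussian families have the same means, and every increment of the first has variance at most that of the second, then the expected supremum of the first is at most that of the second (Sudakov–Fernique).

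We also need two isomorphism theorems; see Marcus and Rosen [(2006), Sections 8.1 and 8.2]. The first is due to Eisenbaum (1995). For bounded measurable $F$,

$$E_zF\big(2\ell+(\eta+1)^2\big)=E\big[(1+\eta(z))F\big((\eta+1)^2\big)\big].\tag{2.4}$$

The second is the Ray–Knight theorem of Eisenbaum, Kaspi, Marcus, Rosen and Shi (2000). Fix $z$, let $h(x)=P_x\{z\in R\}$, and let $\xi$ be the field of the chain killed at $z$. Let $\tau_u$ be the first time that $2\ell_t(z)=u^2$. If $\lambda_u$ is independent of $\xi$ and has the law of $\ell_{\tau_u}$ under $P_z(\,\cdot\mid\tau_u<\infty)$, then

$$2\lambda_u+\xi^2\overset{d}{=}(\xi+uh)^2.\tag{2.5}$$

This also holds for a finite irreducible chain without killing, where $h=1$. The transient case is that case applied to the chain conditioned to return to $z$, which is reversible for $h^2\mu$. For a transient chain we may write $\eta=\xi+\eta(z)h$, with $\xi$ independent of $\eta(z)$, and

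$$P_z\{\tau_u<\infty\}=\exp\big(-u^2/2G(z,z)\big).\tag{2.6}$$

**LEMMA 2.1.** *Suppose that $G(x,x)\ge1/4$ for all $x$. If $B\ne\emptyset$ and $a\ge2$, then $p=P\{\eta^*(B)\ge a\}\ge e^{-3a^2}$, and for every $z$,*

$$P_z\Big\{\max_B\sqrt{2\ell}\ge a+1\Big\}\le9ap .$$

PROOF. A single point of $B$ gives $p\ge\bar\Phi(2a)\ge e^{-3a^2}$. By (2.4), the probability in question is at most

$$E\Big[(1+\eta(z))^+;\ \max_B|\eta|\ge a\Big]\le2(1+3a)p+E[1+\eta(z);\ \eta(z)>3a].$$

The last term is at most $e^{-9a^2/2}\le p$. $\square$

For a bound in the other direction, we must show that large values of the left side of (2.5) come from the local time and not from $\xi^2$.

**LEMMA 2.2.** *Let $\xi$ be a centered Gaussian vector with variances at most 1, and let $\lambda\ge0$ be an independent random vector. Suppose that $2\lambda+\xi^2\overset d=(\xi+v)^2$, where $v$ is deterministic and $v(x)\ge v_0>0$ for all $x$. Put $Z=\max(\xi+v)$ and $m=EZ$.*

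(a) *If $s>0$ and $2s+2\le v_0$, then with probability at least $1-2e^{-s^2/2}$,*

$$\max\sqrt{2\lambda}\ge(m-s)\Big(1-\frac{2s+2}{v_0}\Big).$$

(b) *If $0<\varepsilon<1$, $v_0\ge12/\varepsilon$ and $b\ge6/\varepsilon$, then*

$$P\big\{\max\sqrt{2\lambda}\ge(1-\varepsilon)b\big\}\ge\tfrac14P\{Z\ge b\}.$$

PROOF. The identity in law lets us couple $\lambda$ with a copy $\xi'$ of $\xi$ so that $\sqrt{2\lambda}\le|\xi'|+v$. Take $\xi$ independent of $(\lambda,\xi')$, and set

$$Y=\max_x\Big(\sqrt{\xi(x)^2+\xi'(x)^2}+v(x)\Big).$$

We bound $EY$ by the comparison of Chevet (1978). The variable $Y$ is the supremum of $e_1\xi(x)+e_2\xi'(x)+v(x)$ over $x$ and unit vectors $e\in\mathbb R^2$. The increment between $(x,e)$ and $(y,f)$ has variance

$$E(\xi(x)-\xi(y))^2+|e-f|^2E\xi(x)\xi(y)\le E(\xi(x)-\xi(y))^2+|e-f|^2 .$$

Compare this family with $\xi(x)+\langle e,\zeta\rangle+v(x)$, where $\zeta$ is an independent standard normal vector in $\mathbb R^2$. By (G3), $EY\le m+2$.

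By (G1), with probability at least $1-2e^{-s^2/2}$ we have $Y\le m+2+s$, and some $x$ satisfies

$$\rho:=\sqrt{2\lambda(x)+\xi(x)^2}\ge m-s>0 .$$

For this $x$ write $\sqrt{2\lambda(x)}=\rho\cos\phi$ and $|\xi(x)|=\rho\sin\phi$. Then

$$\rho\le(|\xi'(x)|+v(x))\cos\phi+|\xi(x)|\sin\phi\le Y-v(x)(1-\cos\phi).$$

Hence $1-\cos\phi\le(2s+2)/v_0$, which proves (a).

For (b), let $p=P\{Z\ge b\}>0$ and concatenate $n=\lceil1/p\rceil$ independent copies of $(\lambda,\xi)$. The resulting vectors satisfy the hypothesis. Their Gaussian maximum reaches $b$ with probability at least $1-e^{-1}$, so its mean is at least $b-1$. By (a) with $s=2$, with probability at least $1/2$ some copy has

$$\max\sqrt{2\lambda}\ge(b-3)(1-6/v_0)\ge(1-\varepsilon)b .$$

Each copy therefore does so with probability at least $1/(2n)\ge p/4$. $\square$

**LEMMA 2.3.** *Let $0<\varepsilon\le1/10$ and $0<\delta\le1$. There are positive constants $c_0,b_0$, depending only on $\varepsilon$ and $\delta$, with the following property. If $G(z,y)\ge\delta$ for all $y$ in a nonempty set $B$, and $b\ge b_0$, then*

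$$P_z\{T\ge(1-2\varepsilon)b\}\ge\min\big\{c_0,\ e^{\varepsilon^2b^2/10}P\{\eta^*(B)\ge b\}\big\}.$$

PROOF. Denote the left side by $\beta$. Put $g=G(z,z)\in[\delta,1]$, $b'=(1-\varepsilon)b$, $u_0=12/(\varepsilon\delta)$ and $Z_u=\max_B(\xi+uh)$. On $B$ we have $\delta\le h\le1$. By (2.5), (2.6), Lemma 2.2(b) and the monotonicity of $Z_u$ in $u$,

$$P\{Z_u\ge b'\}\le4\beta\exp\big(\max(u,u_0)^2/2g\big),\qquad u\in\mathbb R.\tag{2.7}$$

Suppose first that $P\{\eta^*(B)\ge(1-\varepsilon/2)b\}>1/2$. Since $\eta^*(B)\le Z_0+|\eta(z)|$, we have $P\{Z_0\ge b'\}\ge1/4$ for large $b$. Then (2.7) gives $\beta\ge c_0:=\frac1{16}e^{-u_0^2/2\delta}$.

Otherwise (G2) applies. Integrate (2.7) against the $N(0,g)$ law of $\eta(z)$ over $u\le b$, and note that $P\{\eta(z)>b\}\le e^{-b^2/2g}\le\beta$ by (2.6). We get

$$e^{\varepsilon^2b^2/8}P\{\eta^*(B)\ge b\}\le P\{\eta^*(B)\ge b'\}\le\beta\Big(4e^{u_0^2/2\delta}+\frac{4b}{\sqrt{2\pi\delta}}+1\Big).$$

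This proves the claim for large $b$. $\square$

## 3. Decoupling.

We next replace the fixed set $B$ by the range. From here on, $c$ and $C$ are positive constants depending only on $\varepsilon$, and "large $a$" refers to a threshold depending only on $\varepsilon$. All bounds hold for every starting state. Define the enlarged range

$$R^\delta=\{y:\ G(x,y)\ge\delta\, G(y,y)\text{ for some }x\in R\}.$$

By (2.1), it consists of the states that are hit with probability at least $\delta$ from some visited state.

**LEMMA 3.1.** *Let $0<\varepsilon\le1/10$. There are $\delta,c_0>0$, depending only on $\varepsilon$, such that if $1/4\le G(x,x)\le1$ for all $x$ and $a$ is large, then*

$$P\{T\ge(1+2\varepsilon)a,\ M(R^\delta)<(1-\varepsilon)a\}\le e^{-\varepsilon^2a^2/4},\tag{3.1}$$

$$P\{M(R)\ge a+2,\ T<(1-3\varepsilon)a,\ R\cap F=\emptyset\}\le e^{-a^2},\tag{3.2}$$

*where $F=\{x:P_x\{T\ge(1-3\varepsilon)a\}\ge c_0\}$.*

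PROOF. We use ball growing, as in Awerbuch (1985), with a Gaussian tail probability in place of volume. Put

$$\gamma=\varepsilon^2/10,\quad J=\lceil60/\varepsilon^2\rceil,\quad\delta_0=1/4,\quad\delta_{k+1}=\gamma\delta_k^2,\quad\delta=\delta_J .$$

The sets $B_k(z)=\{y:G(z,y)\ge\delta_k\}$ contain $z$ and increase with $k$. By Lemma 2.1, $P\{\eta^*(B_k(z))\ge a\}$ lies in $[e^{-3a^2},1]$. There is therefore an index $k=k(z)<J$ for which the inner ball $I(z)=B_k(z)$ and the outer ball $O(z)=B_{k+1}(z)$ satisfy

$$q(z)\le e^{\varepsilon^2a^2/20}p(z),\tag{3.3}$$

where $p(z)=P\{\eta^*(I(z))\ge a\}$ and $q(z)=P\{\eta^*(O(z))\ge a\}$.

*Proof of* (3.1). Let $z_1=X_0$, and let $z_{i+1}$ be the first state visited outside $O(z_1)\cup\dots\cup O(z_i)$. These balls cover $R$ and lie in $R^\delta$. We claim that if $M(R^\delta)<(1-\varepsilon)a$, then

$$q(z_i)\le1/2\ \text{ for all }i,\qquad\sum_ip(z_i)\le J.\tag{3.4}$$

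The first assertion follows from (G1). If the second fails, there is a $k$ such that the centers with $k(z_i)=k$ have $\sum p(z_i)\ge1$. For two such centers, with $i<j$, and for $y\in I(z_i)$ and $y'\in I(z_j)$, (2.1) gives

$$\gamma\delta_k^2>G(z_i,z_j)\ge\delta_k^2\,G(y,y').$$

Thus $G(y,y')<\gamma$, and in particular these inner balls are disjoint. With the path fixed, let $\tilde\eta$ have the law of $\eta$ on each of these balls, independently from ball to ball. It reaches $a$ with probability at least $1-e^{-1}$, so $E\max\tilde\eta\ge a-1$. Each increment of $\eta$ has variance at least $1-4\gamma$ times that of $\tilde\eta$. By (G3),

$$M(R^\delta)\ge\sqrt{1-4\gamma}\,(a-1)\ge(1-\varepsilon)a .$$

This contradiction proves (3.4).

Let $E_i$ be the event that the local time accumulated after the first arrival at $z_i$ reaches $(1+2\varepsilon)^2a^2/2$ somewhere in $O(z_i)$. If $i$ is the least index with $x\in O(z_i)$, then $x$ is not visited before that arrival. Hence $\{T\ge(1+2\varepsilon)a\}\subset\bigcup_iE_i$.

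When $q(z_i)\le1/2$, we apply Lemma 2.1 at level $(1+\varepsilon)a$, then (G2) and (3.3). They bound the conditional probability of $E_i$, given the past at the arrival time, by

$$10a\,e^{-\varepsilon^2a^2/2}q(z_i)\le10a\,e^{-9\varepsilon^2a^2/20}p(z_i).$$

Sum over the indices $i$ for which $q(z_i)\le1/2$ and $\sum_{j\le i}p(z_j)\le J$. These conditions are known on arrival at $z_i$. By (3.4), the probability in (3.1) is at most $10aJe^{-9\varepsilon^2a^2/20}$, which suffices.

*Proof of* (3.2). Fix $z$, put $k=k(z)$ and $U=S\setminus O(z)$, and let

$$\beta(z)=P_z\{T^U\ge(1-3\varepsilon)a\}.$$

For $y\in I(z)$ and $w\in U$ we have $G(w,z)<\gamma\delta_k^2$, and therefore $G(w,y)\le\gamma$ by (2.1). In the decomposition (2.2), it follows that

$$G^U(y,z)\ge\delta_k-\gamma\delta_k^2\ge\delta/2,\qquad\operatorname{Var}H(y)=E_yG(X_\theta,y)\le\gamma .$$

Define $\bar H$ as $H$ was defined, with $|\eta|$ in place of $\eta$. From $z$ the chain reaches $y$ before $\theta$ with probability at least $\delta/2$. Hence $|H(y)|\le\bar H(y)\le2\bar H(z)/\delta$, and so $E\max_{I(z)}H\le2/\delta$. By (G1), for large $a$,

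$$P\Big\{\max_{I(z)}H\ge\varepsilon a\Big\}\le\exp\Big(-\frac{(\varepsilon a-2/\delta)^2}{2\gamma}\Big)\le e^{-4a^2}\le\frac{p(z)}2 .$$

Consequently $\eta^U$ reaches $(1-\varepsilon)a$ on $I(z)$ with probability at least $p(z)/2$. Apply Lemma 2.3 to the chain killed on $U$, with $B=I(z)$, $b=(1-\varepsilon)a$ and $\delta/2$ in place of $\delta$. This defines $c_0$. Since $(1-\varepsilon)^2/10>1/20$, (3.3) gives, for large $a$,

$$\beta(z)\ge\min\{c_0,\ 2a^2q(z)\}.\tag{3.5}$$

Now divide the path into trials. The first starts at $z_1=X_0$. Trial $i$ starts at $z_i$ and ends when the chain dies or leaves $O(z_i)$, and the exit state is $z_{i+1}$. A trial succeeds if its own local time reaches $(1-3\varepsilon)^2a^2/2$ somewhere. Given the past, trial $i$ succeeds with probability $\beta(z_i)$. The products

$$\prod_{i\le n}e^{\beta(z_i)}I\{\text{trial }i\text{ fails}\},$$

held constant after the last trial, thus form a supermartingale. So the probability that all trials fail and $\sum_i\beta(z_i)\ge a^2$ is at most $e^{-a^2}$.

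On the event in (3.2), all trials fail and every $\beta(z_i)$ is less than $c_0$. Moreover the balls $O(z_i)$ cover $R$, so $M(R)\ge a+2$ and (G1) give $\sum_iq(z_i)\ge1/2$. By (3.5), $\sum_i\beta(z_i)\ge a^2$. $\square$

**PROPOSITION 3.2.** *Let $0<\varepsilon<1$ and suppose that $G(x,x)\le1$ for all $x$. For large $a$,*

$$P\{T\ge(1+\varepsilon)a\}\le CP\{\eta^*(R)\ge a\}+e^{-ca^2},\tag{3.6}$$

$$P\{\eta^*(R)\ge a\}\le CP\{T\ge(1-\varepsilon)a\}+e^{-ca^2}.\tag{3.7}$$

PROOF. We may take $\varepsilon\le1/10$. For $j\ge0$ let $S_j=\{x:4^{-j-1}<G(x,x)\le4^{-j}\}$. Lemma 3.1 applies to the trace on $S_j$, with local times multiplied by $4^j$ and with $2^ja$ in place of $a$. The sets $R^\delta$ and $F$ of this trace are contained in those of the full chain. Summing (3.1) over $j$ gives

$$P\{T\ge(1+2\varepsilon)a\}\le2e^{-\varepsilon^2a^2/4}+P\{M(R^\delta)\ge(1-\varepsilon)a\}.$$

Put $b=(1-\varepsilon)a-2$. By (G1), the last probability is at most $2P\{\eta^*(R^\delta)\ge b\}$. Condition on $\eta$. If $\eta^*(R^\delta)\ge b$, the chain visits a state from which it hits $\{\eta\ge b\}$ with probability at least $\delta$. By the strong Markov property,

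$$P\{\eta^*(R^\delta)\ge b\}\le\delta^{-1}P\{\eta^*(R)\ge b\}.$$

This proves (3.6), after renaming $\varepsilon$ and $a$.

The maximum of $\eta$ on a nonempty subset of $S_j$ has standard deviation at most $2^{-j}$. Hence $M(R)\le\max_jM(R\cap S_j)+2$. Summing (3.2) over $j$ gives

$$P\{M(R)\ge a+4\}\le2e^{-a^2}+P\{T\ge(1-3\varepsilon)a\}+P\{R\cap F\ne\emptyset\}.$$

By the strong Markov property, the last term is at most $c_0^{-1}P\{T\ge(1-3\varepsilon)a\}$. Finally, (G1) gives

$$P\{\eta^*(R)\ge(1+\varepsilon)a+4\}\le P\{M(R)\ge a+4\}+e^{-\varepsilon^2a^2/2}.$$

Renaming $\varepsilon$ and $a$ gives (3.7). $\square$

## 4. An inequality for the maximal local time.

Proposition 3.2 compares two distributions. To compare $T_t$ and $M(R_t)$ along the same path, we apply it to the chain killed on the high points of further independent fields. The space $S$ may now be countable.

**THEOREM 4.1.** *Let the chain be reversible and transient, let $\emptyset\ne A\subset S$, and suppose that $G(y,y)\le\sigma^2$ for $y\in A$. For $0<\varepsilon\le1$ there are $c,C>0$, depending only on $\varepsilon$, such that for every $x\in S$ and $r\ge0$,*

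$$P_x\Big\{\Big|\max_{y\in A}\sqrt{2\ell_t(y)}-M(A\cap R_t)\Big|>\varepsilon M(A\cap R_t)+\sigma r\ \text{ for some }t<\infty\Big\}\le Ce^{-cr^2}.$$

PROOF. By scaling, take $\sigma=1$. Each $R_t$ is finite, so Fatou's lemma along finite sets increasing to $A$ reduces the claim to finite $A$. We then pass to the trace on $A$. Its range at the corresponding time differs from $A\cap R_t$ by at most one state, which changes $M$ by at most 2, by (2.3). We may therefore assume that $A=S$ is finite.

For large $a$, consider the events

$$D_1=\{T_t\ge(1+\varepsilon)a\text{ and }M(R_t)<(1-\varepsilon)a\text{ for some }t\},$$

$$D_2=\{M(R_t)\ge(1+\varepsilon)a\text{ and }T_t<(1-\varepsilon)a\text{ for some }t\}.$$

We show that, for every $0<\varepsilon<1$,

$$P(D_1)+P(D_2)\le Ce^{-ca^2}.\tag{4.1}$$

Let $\eta_1,\eta_2,\dots$ be copies of $\eta$, independent of each other, of $\eta$ and of the chain. Put $U_i=\{\eta_i\ge a\}$.

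*The event $D_1$.* Let $N=\lfloor\frac12e^{\varepsilon^2a^2/2}\rfloor$ and $U=U_1\cup\dots\cup U_N$. Fix a path in $D_1$, and let $t$ be the first time that $T_t\ge(1+\varepsilon)a$. By (G1), each $U_i$ meets $R_t$ with probability at most $e^{-\varepsilon^2a^2/2}$. Thus $U$ misses $R_t$ with probability at least $1/2$, and in that case $T^U\ge(1+\varepsilon)a$. Applying (3.6) conditionally on $U$ gives

$$\tfrac12P(D_1)\le CP\Big\{\max_{R^U}\eta^U\ge a\Big\}+e^{-ca^2}\le2CP\{\eta^*(R^U)\ge a\}+e^{-ca^2}.$$

The second step holds because $H$ in (2.2) is symmetric and independent of $\eta^U$. The event $\eta^*(R^U)\ge a$ says that the chain hits $\{\eta\ge a\}$ strictly before each of $U_1,\dots,U_N$. These $N+1$ sets are exchangeable, so the event has probability at most $1/(N+1)$. This bounds $P(D_1)$ as required.

*The event $D_2$.* Put $\theta_0=0$ and $\theta_i=\inf\{t\ge\theta_{i-1}:X_t\in U_i\}$. We first show that for every state $y$,

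$$P_y\{\theta_1<\infty,\ T_{\theta_1}<(1-\varepsilon)a\}\le1-c.\tag{4.2}$$

We may assume that $P_y\{\theta_1<\infty\}\ge3/4$. Let $\theta'$ be the hitting time of $\{\eta\ge a\}$. The pair $(\theta_1,\theta')$ is exchangeable, and a finite tie requires $\eta(X_{\theta_1})\ge a$. Therefore

$$P_y\{\theta'<\theta_1\}\ge\tfrac12\big(\tfrac34-e^{-a^2/2}\big).$$

Use (2.2) with $U=U_1$. Given the fields, $H(X_{t\wedge\theta_1})$ is a bounded martingale with limit $\eta(X_{\theta_1})I\{\theta_1<\infty\}$. Since $\eta$ is independent of $(X,U)$, this limit has second moment at most 1 after averaging over the fields. By Doob's inequality, the martingale exceeds 10 with probability at most $1/100$. So for large $a$,

$$P_y\Big\{\max_{R^U}\eta^U\ge a-10\Big\}\ge\tfrac13 .$$

Apply (3.7) conditionally on $U$, at level $a-10$ and with $\varepsilon/2$ in place of $\varepsilon$, and then average over $U$. This gives $P_y\{T^U\ge(1-\varepsilon)a\}\ge c$, which proves (4.2).

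Now let $N=\lceil a^2\rceil$. Local times only increase, so (4.2) and the strong Markov property give

$$P\{\theta_N<\infty,\ T_{\theta_N}<(1-\varepsilon)a\}\le(1-c)^N.\tag{4.3}$$

Fix a path in $D_2$, and let $t$ be the first time that $M(R_t)\ge(1+\varepsilon)a$. Cut the sequence of states visited up to time $t$ into consecutive blocks, ending each block as soon as its value of $M$ reaches $(1+\varepsilon/2)a$. One more state raises $M$ by at most 2. If there are $n$ complete blocks, then (2.3) gives

$$(1+\varepsilon)a\le(1+\varepsilon/2)a+2+\sqrt{2\log(n+1)} .$$

Hence $n\ge N$ for large $a$. By (G1), with conditional probability at least $1-Ne^{-\varepsilon^2a^2/8}\ge1/2$, the set $U_i$ meets the $i$th block for every $i\le N$. In that case $\theta_N\le t$, and so $T_{\theta_N}<(1-\varepsilon)a$. By (4.3), $P(D_2)\le2(1-c)^N$. This proves (4.1).

To finish, we may take $r$ large. Suppose that $|T_t-M(R_t)|>\varepsilon M(R_t)+r$, and let $u<v$ be the two numbers $T_t$ and $M(R_t)$ in order. Then $v>(1+\varepsilon)u+r$. Put $\varepsilon'=\varepsilon/3$, so that $(1+\varepsilon')/(1-\varepsilon')\le1+\varepsilon$. The integer $a=\lfloor v/(1+\varepsilon')\rfloor$ satisfies

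$$a\ge r/2,\qquad v\ge(1+\varepsilon')a,\qquad u<(1-\varepsilon')a .$$

Summing (4.1), with $\varepsilon'$ in place of $\varepsilon$, over the integers $a\ge r/2$ completes the proof. $\square$

In particular, if $G$ is bounded, then $\max_x\ell_t(x)\sim\frac12M(R_t)^2$ almost surely on the event that $M(R_t)\to\infty$. The freedom to choose $A$ also lets us count thick points. Put

$$N_t(a)=\#\{x:2\ell_t(x)\ge a^2\},\qquad N_t'(a)=\#\{x\in R_t:\eta(x)\ge a\}.$$

**COROLLARY 4.2.** *Suppose that $G(y,y)\le\sigma^2$ on $S$, and let $0<\varepsilon\le1$. For all $t,a>0$ and integers $k\ge1$,*

$$P_x\{N_t((1+\varepsilon)a)\ge2k,\ N'_t(a)\le k\}\le Ce^{-ca^2/\sigma^2}.$$

*The same bound holds with $N_t$ and $N'_t$ exchanged.*

PROOF. Form a random set $A$ by omitting each state independently with probability $2^{-1/k}$. Given either event, with probability at least $1/4$ the set $A$ meets the larger of the two counted sets and misses the smaller. Then one of $\max_A\sqrt{2\ell_t}$ and $\eta^*(A\cap R_t)$ is at least $(1+\varepsilon)a$, and the other is less than $a$. Comparing $M=M(A\cap R_t)$ with $(1+\varepsilon/2)a$, we see that

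$$|\eta^*(A\cap R_t)-M|\ge\frac{\varepsilon a}2\ \text{ with }A\cap R_t\neq\emptyset,\qquad\text{or}\qquad\Big|\max_A\sqrt{2\ell_t}-M\Big|>\frac{\varepsilon M}8+\frac{\varepsilon a}4 .$$

Now apply (G1) and Theorem 4.1 conditionally on $A$. $\square$

## 5. Finite chains.

Let $S$ be finite, let the chain be irreducible and reversible without killing, and let $\mu(S)=1$. Let $\sigma^2$ be the largest expected commute time between two states. Fix the starting state $z$, let $\xi$ be the field of the chain killed at $z$, and now put $M(B)=E\max_B\xi$.

The variance of $\xi(x)-\xi(y)$ is the commute time between $x$ and $y$, so $M$ does not depend on $z$. For a transition matrix run at rate one, $\xi-\int\xi\,d\mu$ has covariance $Q_{xy}/\sqrt{\mu_x\mu_y}$. Here $Q$ is the matrix that gives the quadratic term in the eigenvalue bound of Dinwoodie [(1995), Lemma 2.1].

**THEOREM 5.1.** *The following bounds hold for every starting state $z$ and every $t>0$.*

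(a) *If $s\ge1$ and $\sqrt{2t}\ge8\sigma s$, then*

$$P_z\Big\{\big|T_t-\sqrt{2t}-M(S)\big|>\sigma s\Big(9+\frac{8M(S)}{\sqrt{2t}}\Big)\Big\}\le8e^{-s^2/2}.$$

(b) *For $0<\varepsilon\le1$ and $r\ge0$, with $c$ and $C$ depending only on $\varepsilon$,*

$$P_z\big\{\big|T_t-\sqrt{2t}-M(R_t)\big|>\varepsilon M(R_t)+\sigma r\big\}\le Ce^{-cr^2}.$$

PROOF. Choose the unit of time so that $\sigma=1$. Realize (2.5) at level $w>0$ as $2\ell_{\tau_w}+\xi^2=(\xi'+w)^2$, where $\xi'$ has the law of $\xi$. Integrating against $\mu$ gives $2\tau_w+\|\xi\|^2=\|\xi'+w\|^2$, with norms in $L^2(\mu)$. Hence $|\sqrt{2\tau_w}-w|\le\|\xi\|+\|\xi'\|$. Since $E\|\xi\|^2\le1$, (G1) gives

$$P\{|\sqrt{2\tau_w}-w|>4s\}\le2e^{-s^2/2},\qquad s\ge1.\tag{5.1}$$

For (a), put $u=\sqrt{2t}$ and $u_\pm=u\pm4s$, so that $u_-\ge u/2\ge4s$. By (5.1), $\tau_{u_-}\le t\le\tau_{u_+}$ except with probability $4e^{-s^2/2}$. By (2.5) and (G1), $T_{\tau_{u_+}}\le u_++M(S)+s$ except with probability $2e^{-s^2/2}$. By Lemma 2.2(a), except with probability $2e^{-s^2/2}$,

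$$T_{\tau_{u_-}}\ge\big(u_-+M(S)-s\big)\Big(1-\frac{4s}{u_-}\Big)\ge u+M(S)-9s-\frac{8sM(S)}u .$$

This proves (a).

For (b), kill the chain when $\ell_t(z)$ reaches an independent exponential variable of mean 1. The field of the killed chain is $\xi$ plus a single independent standard normal variable. So $M$ is unchanged and the variances are at most 2. Let $c_1\le1$ and $C_1$ be the constants of Theorem 4.1, and put

$$w=\sqrt{c_1}\,r/4,\qquad s=\varepsilon w/32 .$$

We may assume that $s\ge1$. The killed chain survives to $\tau_w$ with probability $e^{-w^2/2}$, independently of the path. Theorem 4.1 therefore gives, for the original chain,

$$|T_{t'}-M(R_{t'})|\le\varepsilon M(R_{t'})+r/2\quad\text{for all }t'\le\tau_w,\tag{5.2}$$

except with probability $C_1e^{w^2/2-c_1r^2/8}\le C_1e^{-c_1r^2/16}$.

If $u\le w/2$, then $u\le r/2$, and (5.1) shows that $t\le\tau_w$ except with probability $2e^{-s^2/2}$. In this case (5.2) proves (b).

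If $u>w/2=16s/\varepsilon$, then (a) bounds $|T_t-u-M(S)|$ by $9s+\varepsilon M(S)/2$, and it remains to compare $M(R_t)$ with $M(S)$. Excursions from $z$ that reach a given state $x\ne z$ occur at rate $1/E\xi(x)^2\ge1$ per unit of local time. Thus $x$ is unvisited at $\tau_{u_-}$ with probability at most $e^{-u_-^2/2}$.

By Markov's inequality, outside a set of paths of probability $2e^{-u_-^2/2}$, the set $R_{\tau_{u_-}}$ contains the maximizer of an independent copy of $\xi$ with conditional probability at least $1/2$. Since $2e^{-2}<1/2$, (G1) then forces $M(R_{\tau_{u_-}})\ge M(S)-4$. Except with probability $Ce^{-s^2/2}$, the error in (b) is thus at most $\varepsilon M(R_t)/2+9s+6$. As $9s+6\le r$, the proof is complete. $\square$

Write $t_{\rm hit}$ and $t_{\rm cov}$ for the maximal expected hitting and cover times. We have $\sigma^2\le2t_{\rm hit}$. Zhai (2018) proved that $t_{\rm cov}\sim M(S)^2/2$ along any sequence of networks with $t_{\rm hit}/t_{\rm cov}\to0$. Letting $s$ grow slowly in Theorem 5.1(a) gives the following.

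**COROLLARY 5.2.** *Along any sequence of finite irreducible reversible chains and times $t$ with $t_{\rm hit}=o(\min\{t,t_{\rm cov}\})$, and from any starting states,*

$$\max_{A\ne\emptyset}\frac{L_t(A)}{\mu(A)}=\Big(1+(1+o_P(1))\sqrt{\frac{t_{\rm cov}}t}\Big)^2 .$$

For such chains the most overweighted state has asymptotically four times its share at time $t_{\rm cov}$. More generally, fix $\alpha,\varepsilon>0$ and let $t=\alpha t_{\rm cov}$. The probability that $L_t(A)\le(1+\varepsilon)\mu(A)$ for all $A$ tends to 1 if $\alpha>(\sqrt{1+\varepsilon}-1)^{-2}$, and to 0 if $\alpha$ is smaller than this value.

## 6. Symmetric random walks.

Let $X$ be a rate-one random walk with a symmetric step distribution on a countable group, and let $\mu$ be counting measure. Write $p_s=P_x\{X_s=x\}$ and $g(t)=\int_0^tp_s\,ds$. By symmetry, $p_s$ is nonincreasing and $p_s(x,y):=P_x\{X_s=y\}\le p_s$.

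**THEOREM 6.1.** *Suppose that*

$$\liminf_{t\to\infty}\frac{g(t^\alpha)}{g(t)}\ge\alpha\qquad\text{for all }0<\alpha<1.\tag{6.1}$$

*Then $\max_x\ell_t(x)/(g(t)\log t)\to1$ in probability. Condition (6.1) holds for every irreducible symmetric walk on $\mathbb Z^d$, $d\ge2$.*

PROOF. Condition (6.1) implies $g(t\log t)\sim g(t)$, and hence $g(t)=t^{o(1)}$. Kill the walk at rate $1/n$, where $n=t\log t$. It survives to time $t$ with probability tending to 1. The common value $\sigma^2$ of $G(x,x)$ satisfies

$$e^{-t/n}g(t)\le\sigma^2\le g(n)+np_n\le g(n)+2\big(g(n)-g(n/2)\big),$$

so $\sigma^2\sim g(t)$.

With probability tending to 1 we have $|R_t|\le2t$, and then $M(R_t)\le\sigma\sqrt{2\log2t}$. Theorem 4.1 gives the upper bound on the local time. It follows that $|R_t|\ge t/\max\ell_t\ge t^{1-\varepsilon}$ with probability tending to 1, for each $\varepsilon>0$. By Theorem 4.1 again, it suffices to prove the following for $\varepsilon=1/K$, with $K$ a fixed integer, uniformly over finite sets $B$ with $|B|\ge t^{1-\varepsilon}$:

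$$M(B)\ge\big(1-\sqrt{5\varepsilon}-o(1)\big)\,\sigma\sqrt{2\log t}.\tag{6.2}$$

Put $\bar G=G/\sigma^2$ and $\bar\eta=\eta/\sigma$. Fix $x\in B$, and let $D_k=\{y\in B:\bar G(x,y)\ge k\varepsilon\}$ for $0\le k\le K$. For $k\ge2$ set $\alpha=1-(k-1)\varepsilon$. By (6.1), the times after $t^\alpha$ contribute at most $((k-1)\varepsilon+o(1))\sigma^2$ to $G(x,y)$. So each $y\in D_k$ has $\int_0^{t^\alpha}p_s(x,y)\,ds\ge\varepsilon\sigma^2/2$ for large $t$. Summing over $y$ and using $\sigma^2\ge1/2$, we get

$$|D_k|/|B|\le Ct^{-(k-2)\varepsilon}.\tag{6.3}$$

This bound is trivial for $k<2$.

For $k\ge1$ let $e_k\ge0$ be the equilibrium measure of $D_k$, so that $\sum_{w\in D_k}\bar G(y,w)e_k(w)=1$ for $y\in D_k$. Taking $y=x$ shows that its mass $|e_k|$ is at most $1/(k\varepsilon)$. Put $Y_k=\sum_we_k(w)\bar\eta(w)/|e_k|$. Its variance and its covariance with each $\bar\eta(y)$, $y\in D_k$, both equal $1/|e_k|$. Setting $Y_0=0$, we have for all $k$

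$$\operatorname{Var}Y_k\le1,\qquad\operatorname{Var}(\bar\eta(y)-Y_k)\le1-k\varepsilon\quad(y\in D_k).\tag{6.4}$$

We now use a change of measure familiar from multiplicative chaos; see Berestycki (2017). Let $b=\sqrt{2\log t}$ and $W(f)=|B|^{-1}\sum_{y\in B}e^{bf(y)-b^2/2}$. Sorting the states $y$ by the value of $\bar G(x,y)$ gives

$$W\big(\bar\eta+b\bar G(x,\cdot)\big)\le\sum_{k=0}^Ke^{bY_k}\Big[\frac1{|B|}\sum_{y\in D_k}e^{b(\bar\eta(y)-Y_k)+b^2(k+1)\varepsilon-b^2/2}\Big].$$

By (6.3) and (6.4), each bracket has mean at most $Ct^{4\varepsilon}$, and $bY_k=O_P(\sqrt{\log t})$. So for large $t$, uniformly in $x$ and $B$, there is probability at least $1/3$ that the left side is at most $t^{5\varepsilon}$ and $\bar\eta(x)\ge0$. Averaging over $x$ and using the Cameron–Martin formula,

$$E\Big[W(\bar\eta);\ W(\bar\eta)\le t^{5\varepsilon},\ \max_B\bar\eta\ge b\Big]\ge\tfrac13 .$$

Thus $P\{\max_B\bar\eta\ge b\}\ge t^{-5\varepsilon}/3$, and (G1) gives (6.2).

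It remains to check (6.1). It is immediate for transient walks, and so for $d\ge3$. Consider a recurrent irreducible walk on $\mathbb Z^2$ with symmetric step law $\nu$. The function $\psi(\omega)=\sum_x\nu(x)(1-\cos\omega\cdot x)$ is continuous, is positive on $[-\pi,\pi]^2\setminus\{0\}$, and satisfies $\psi(2\omega)\le4\psi(\omega)$. By Fourier inversion, for some $\kappa>0$,

$$p_{4s}\le\frac1{(2\pi)^2}\int_{[-\pi/2,\pi/2]^2}e^{-s\psi(2\omega)}\,d\omega+e^{-\kappa s}=\frac{p_s}4+e^{-\kappa s}.$$

The increments $d_j=g(4^{j+1})-g(4^j)$ therefore satisfy $d_{j+1}\le d_j+\rho_j$, where $\rho_j=4\kappa^{-1}e^{-\kappa4^j}$. The sequence $d_j+\sum_{i\ge j}\rho_i$ is nonincreasing and differs from $d_j$ by a summable sequence. Hence $g(t)$ is within a constant of a concave function of $\log t$ that vanishes at $t=1$. This gives $g(t^\alpha)\ge\alpha g(t)-O(1)$, and (6.1) follows because $g(t)\to\infty$. $\square$

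For planar simple random walk $g(t)\sim\pi^{-1}\log t$, and we recover the Erdős–Taylor value in probability. A planar walk with $\nu(x)\asymp|x|^{-4}$ has infinite variance and $g(t)\asymp\log\log t$, so its maximal local time has order $\log t\,\log\log t$, with the constant given by the theorem.

For recurrent walks, Theorem 6.1 also holds for the largest number of visits in $n$ discrete steps. Indeed, given the steps, the time $\Gamma$ spent during $k$ visits satisfies $P\{|\sqrt\Gamma-\sqrt k|>s\}\le2e^{-s^2}$. The square roots of the two maxima thus differ by $O_P(\sqrt{\log n})$, which is negligible when $g(n)\to\infty$. For transient walks the discrete and continuous constants differ, so continuous time is needed in Theorem 4.1.

The term $\sigma r$ in Theorem 4.1 cannot be dropped, as a chain with one state shows. The theorem gives a first-order asymptotic only when $M(R_t)\gg\sigma$, and it does not give the lower-order terms known in special cases. The ball-growing argument makes the constants depend very poorly on $\varepsilon$, and I do not know the true order of the error for a general chain.
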